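# An Asymptotic Analysis of Distributional Q-Learning with Tied Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical Q-learning is known to converge when the optimal policy is unique. What it learns when several actions are optimal, but carry different risks, has remained unclear. We answer this question for the tabular algorithm with Markovian data and polynomial or rescaled linear step sizes, provided that tied actions have noisy targets. The learned distributions converge if and only if all optimal policies have the same categorical return distributions. Otherwise, almost every run has the same continuum of limit points, which we identify and which includes the return distributions of every stationary optimal policy. The iterates nonetheless converge in law, to a limit that does not depend on the initialization or the tie-breaking rule. With polynomial step sizes their running average converges almost surely, to the return distribution of an optimal policy that may require memory. The proofs couple the algorithm to ordinary Q-learning, whose vanishing errors continue to decide which distribution is learned.

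## 1 Introduction

Distributional reinforcement learning predicts the law of the return, while usually selecting actions by their means (Bellemare, Dabney, and Munos 2017). For a fixed policy, categorical methods come with convergence proofs (Rowland et al. 2018) and finite-sample bounds (Peng, Zhang, and Zhang 2024; Kaya and Hashemi 2026). For control, Rowland et al. (2018) proved that categorical Q-learning converges when the optimal policy is unique. Two optimal actions can have very different return distributions, however, and the algorithm then has several candidate limits. Three outcomes seem plausible.

1. **Lock-in:** each run eventually settles on one optimal policy and learns its return distribution.
2. **Averaging:** the greedy action keeps changing, but small step sizes blend the competing targets into a stable mixture. Bellemare, Dabney, and Munos (2017) suggested an effect of this kind for C51.
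3. **Agreement with dynamic programming:** the iterates approach the set of return distributions generated by sequences of optimal policies. The same authors proved this for distributional value iteration, which itself need not converge (see also Bellemare, Dabney, and Rowland 2023, Ch. 7).

Later convergence results for control retain the uniqueness assumption (Kaya et al. 2026) or alter the method, by modelling only one step of randomness (Achab et al. 2023) or by adding vanishing entropy regularization (Jhaveri et al. 2025). To our knowledge, the behaviour of the original sample-based algorithm under ties has not been determined.

We show that none of the three outcomes holds in general, and we describe what happens instead. Our starting point is the coupled updates method of Lyle, Castro, and Bellemare (2019), who showed that a distributional learner and an expected learner fed the same samples have identical means. They used this identity to rule out differences in performance. We use it to find the process that drives the rest of the distribution.

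## 2 Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$, and let $\mathcal I$ be its set of state-action pairs $i=(x,a)$. The reward and next state $(r,x')$ have joint law $P(\cdot\mid i)$, with $|r|\le R_{\max}$. We write $\mathcal T^*$ for the Bellman optimality operator, $Q^*$ and $V^*$ for the optimal values, and $\mathcal A^*(x)$ for the optimal actions at $x$. The set $\mathcal P^*$ consists of the stationary, possibly randomized policies that use only optimal actions.

Fix atoms $z_1<\dots<z_K$ with $z_1\le -R_{\max}/(1-\gamma)$ and $z_K\ge R_{\max}/(1-\gamma)$, and put $\ell=z_K-z_1$. Let $\mathcal Z$ be the set of tables $\eta=(\eta(i))_{i\in\mathcal I}$ of distributions on these atoms. We use the maximum norm on $\mathbb R^{\mathcal I}$. For tables, $\|\eta-\eta'\|=\max_i W_1(\eta(i),\eta'(i))$, where $W_1$ is the $L^1$ distance between cumulative distribution functions (CDFs).

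**Definition 1 (Categorical backup).** For $y\in[z_k,z_{k+1}]$, the Cramér projection $\Pi_C\delta_y$ is the distribution on $\{z_k,z_{k+1}\}$ with mean $y$. The backup $B_r$ is the linear map with $B_r\delta_{z_k}=\Pi_C\delta_{r+\gamma z_k}$. For a stationary policy $\pi$,
$$(\mathcal T^\pi\eta)(i)=\mathbb E_{(r,x')\sim P(\cdot\mid i)}\Big[\sum_a\pi(a\mid x')\,B_r\eta(x',a)\Big].$$

The following properties are known (Rowland et al. 2018; Lyle, Castro, and Bellemare 2019). Proofs of all propositions appear after the references.

**Proposition 1.** *If $p$ has mean $m$, then $B_rp$ has mean $r+\gamma m$. Moreover, $W_1(B_rp,B_rp')\le\gamma W_1(p,p')$.*

Any policy $\pi$, including one with memory, therefore has a *categorical return function*
$$\eta^\pi(i)=\lim_{k\to\infty}\mathbb E_\pi[B_{r_0}\cdots B_{r_{k-1}}p\mid i_0=i],$$
which does not depend on $p$. For stationary $\pi$ this is the fixed point of $\mathcal T^\pi$.

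**Definition 2 (Categorical Q-learning).** Let $Q_t(i)$ be the mean of $\eta_t(i)$. Choose $g_t(x)\in\arg\max_aQ_t(x,a)$ by any fixed rule, which may use fresh randomness. Given a sample $(i_t,r_t,x_t')$, set
$$\eta_{t+1}(i_t)=(1-\alpha_t)\,\eta_t(i_t)+\alpha_t\,B_{r_t}\eta_t\big(x_t',g_t(x_t')\big),\tag{1}$$
and leave the other entries unchanged.

This is the mixture update analysed by Rowland et al. (2018). Let $\mathcal F_t$ be the history up to and including $(i_t,\eta_t,g_t)$. Unless stated otherwise, we make three assumptions.

**(A1) Sampling.** Given $\mathcal F_t$, we have $(r_t,x_t')\sim P(\cdot\mid i_t)$. The pair $i_{t+1}$ is then drawn from a fixed kernel depending only on $(i_t,x_t')$. The chain $(i_t)$ is irreducible, with stationary distribution $d$. We put $D=\operatorname{diag}(d)$ and $\kappa=(1-\gamma)\min_i d_i$.

**(A2) Step sizes.** We have $\alpha_t=c(t+t_0)^{-\omega}\in(0,1]$ with $0<\omega\le1$. Put $\rho=0$ if $\omega<1$ and $\rho=1/c$ if $\omega=1$. We require $\rho<2\kappa$.

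**(A3) Noisy ties.** Let $\sigma_i^2$ be the variance of $r+\gamma V^*(x')$ under $P(\cdot\mid i)$. In each state, at most one optimal action has $\sigma_i=0$.

Assumption (A1) covers a trajectory of a fixed behaviour policy, episodes with restarts, and independent sampling. The inequality in (A2) is automatic for $\omega<1$. Assumption (A3) holds, for example, whenever rewards contain independent noise of positive variance.

## 3 Coupling with Q-Learning

Run ordinary Q-learning (Watkins and Dayan 1992) on the same samples as (1), starting from the means of $\eta_0$. The two learners are expectation-equivalent in the sense of Lyle, Castro, and Bellemare (2019).

**Proposition 2.** *On every sample path, and for every tie-breaking rule,*
$$Q_{t+1}(i_t)=(1-\alpha_t)Q_t(i_t)+\alpha_t\big(r_t+\gamma\max_aQ_t(x_t',a)\big).$$

Thus the error $\Delta_t=Q_t-Q^*$ evolves without reference to the shapes of the distributions. Once the greedy actions are given, (1) is linear. Rowland et al. (2018) used the same identity to show that a unique optimal policy is eventually selected.

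Under ties, $g_t(x)$ eventually maximizes $\Delta_t(x,\cdot)$ over $\mathcal A^*(x)$. This choice is unaffected by the scale of $\Delta_t$, so it need not stabilize as $\Delta_t\to0$. The ordering of the errors persists for about $1/\alpha_t$ steps, which is also how long (1) takes to forget its old targets. Reducing the step size slows both processes equally. The next section makes this precise.

Some ingredients of our analysis have precedents. Zhang et al. (2024) proved a steady-state limit for rescaled Q-learning errors with constant step size, and showed that ties can cause a bias of order $\sqrt\alpha$. Kalvit and Zeevi (2021) found random limiting allocations for Thompson sampling with tied arms. We also use the Poisson equation method (Benveniste, Métivier, and Priouret 1990), approximation by differential inclusions (Benaïm, Hofbauer, and Sorin 2005), and a control argument like those used for randomly switched flows (Benaïm et al. 2015). The differential inclusion method gives a set containing the limit points. The coupling lets us show that every point of this set occurs, and find the limiting law.

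## 4 Analysis of Limiting Behaviour

We first construct the limit. We then consider the law of one iterate, the limit points of one run, and averages along a run.

### 4.1 The limiting system

We measure time by accumulated step size, with $0$ denoting the present. Let $\mathcal U$ be the set of measurable paths $\pi:(-\infty,0]\to\mathcal P^*$, identified when they agree almost everywhere. We say that $\pi^k\to\pi$ if $\int_s^0\pi^k\to\int_s^0\pi$ for every $s$. This is the weak-* topology, in which $\mathcal U$ is compact and metrizable.

**Definition 3 (Attainable set).** For $\pi\in\mathcal U$, let $\Phi(\pi)$ be the value at time $0$ of the $\mathcal Z$-valued solution of
$$\dot\eta_s=D(\mathcal T^{\pi_s}\eta_s-\eta_s),\qquad s\le0.\tag{2}$$
The attainable set is $\mathcal L=\Phi(\mathcal U)$.

Constant paths show that $\eta^\pi\in\mathcal L$ for every $\pi\in\mathcal P^*$. The other elements also have a policy interpretation. The *backward policy* of a path $\pi$ keeps a private clock $\tau$, initially $0$. After executing pair $i$, it decreases $\tau$ by an independent exponential variable of rate $d_i$. It then draws its next action from $\pi_\tau$.

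**Definition 4 (Error diffusion).** Let
$$(Hy)(i)=\gamma\sum_{x'}P(x'\mid i)\max_{a\in\mathcal A^*(x')}y(x',a).$$
For independent Brownian motions $\beta(i)$, consider
$$dY_s=D(HY_s-Y_s)\,ds+dW_s,\qquad dW_s(i)=\sigma_i\sqrt{d_i}\,e^{-\rho s/2}\,d\beta_s(i).\tag{3}$$
Write $Y^{T,y}$ for the solution started from $y$ at time $-T$, and let $Y$ be the limit in probability of $Y^{T,0}$ as $T\to\infty$. Let $\pi^Y_s(x)$ maximize $Y_s(x,\cdot)$ over $\mathcal A^*(x)$. Finally, set
$$\eta_\infty=\Phi(\pi^Y).$$

**Proposition 3.** *These objects are well defined, and:*

*(a) $\Phi$ is continuous, and $\Phi(\pi)$ is the categorical return function of the backward policy of $\pi$;*

*(b) $\mathcal L$ is compact and is exactly the support of the law of $\eta_\infty$.*

### 4.2 Convergence in law

**Proposition 4.** *From every initial table,*
$$\Big(\frac{Q_t-Q^*}{\sqrt{\alpha_t}},\ \eta_t\Big)\longrightarrow(Y_0,\eta_\infty)\quad\text{in law}.$$

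The limit is determined by the MDP, the atoms, $d$ and $\rho$. In particular, all tie-breaking rules give the same limit, as do all schedules with $\omega<1$. Errors of order $\sqrt{\alpha_t}$ in the means can therefore cause fluctuations of constant order in the distributions.

### 4.3 Individual runs

**Proposition 5.** *Almost surely, the set of limit points of $(\eta_t)$ is exactly $\mathcal L$.*

A single run thus comes arbitrarily close, infinitely often, to the return function of every stationary optimal policy. This yields an exact criterion for convergence.

**Corollary 1.** *If all deterministic policies in $\mathcal P^*$ have the same categorical return function, then $\eta_t$ converges to it almost surely. Otherwise, $\eta_t$ almost surely fails to converge. Nor does it converge in probability, even to a random limit.*

This rules out both lock-in and averaging by the update itself.

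### 4.4 Averaged iterates

An average over the whole run covers many reorderings of the errors, and it does converge.

**Proposition 6.** *Suppose $\omega<1$. Almost surely, the empirical law $\frac1N\sum_{t<N}\delta_{\eta_t}$ converges weakly to the law of $\eta_\infty$. In particular,*
$$\frac1N\sum_{t<N}\eta_t\longrightarrow\mathbb E\eta_\infty .$$
*This is the categorical return function of the optimal policy that samples $Y$ once and then follows the backward policy of $\pi^Y$.*

## 5 Worked Examples

In both examples the *safe* action pays $0$, and the *risky* action pays $\pm1$ with equal probability.

### 5.1 A single choice

State $u$ has one action, which pays $0$ and leads to $v$. At $v$, the safe and risky actions both lead to an absorbing state $e$ with reward $0$. Take $\gamma=1/2$, with atoms at the multiples of $1/2$ in $[-2,2]$. Each episode updates $u$, a uniformly chosen action at $v$, and $e$, and then restarts.

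**Proposition 7.** *(a) If $\omega<1$, then $\eta_t(u)$ converges in law to*
$$(1-U)\,\delta_0+U\,\frac{\delta_{-1/2}+\delta_{1/2}}2,$$
*where $U$ has the arcsine density $1/\big(\pi\sqrt{w(1-w)}\big)$ on $(0,1)$.*

*(b) Suppose instead that $\omega=1$ and $c<3$, so that (A2) fails. If $\alpha_0<1$ and all entries start at $\delta_0$, then $\eta_t$ converges almost surely.*

In (a), the even mixture is the point of lowest density. Part (b) shows that some lower bound on $c$ is needed when $\omega=1$.

Some noise assumption is needed as well. If all $\sigma_i$ vanish and $Q_0=Q^*$, then $Q_t=Q^*$ forever. A deterministic tie-breaking rule then evaluates a single policy, although projection error can give different optimal policies different categorical return functions.

### 5.2 A repeated choice

Now take a single state, to which both actions return. Let $\gamma=1/4$ and $\omega<1$, and sample the actions independently and uniformly. A *Markov policy* is a sequence of possibly randomized decision rules, one for each time step.

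**Proposition 8.** *After its initial action, the policy of Proposition 6 chooses each action with probability $1/2$, and consecutive choices agree with probability $1-1/\pi$. For every sufficiently fine grid, both $\mathbb E\eta_\infty$ and some element of $\mathcal L$ lie at positive distance from the set of categorical return functions of Markov policies.*

Together with Proposition 5, this rules out the third outcome in the introduction.

## 6 Discussion and Future Work

Under (A1)–(A3), we have shown that:

1. Categorical Q-learning converges exactly when the optimal categorical return function is unique.
2. Its limit points and limiting law are always determined by a linear flow, switched by the rescaled errors of Q-learning.
3. For $\omega<1$, averaging the iterates restores convergence, to the return function of an optimal policy that may require memory.

A risk estimate read from the final iterate may therefore vary between runs however long they are trained, even though the estimated values agree.

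Our results do not cover ties among several noiseless actions, step sizes based on visit counts, or behaviour policies that depend on $Q_t$. They also leave open softmax and quantile updates, whose means do not follow Q-learning exactly.

## Proofs of main results

Besides elementary martingale theory, we use two standard results.

* **Occupation times** (Revuz and Yor 1999, Ch. VI). A continuous semimartingale $G$ satisfies $\int\mathbf 1\{G_s=0\}\,d\langle G\rangle_s=0$ almost surely.
* **Martingale functional central limit theorem** (Ethier and Kurtz 1986, Theorem 7.1.4). Consider vector martingales started at zero, with jumps bounded by constants tending to zero. Suppose their predictable covariations converge in probability, at each time, to a continuous deterministic function. Then they converge in law to the continuous centred Gaussian process with independent increments and that covariance.

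### Propositions 1 and 2

Each point $r+\gamma z_k$ lies in $[z_1,z_K]$, so its projection has mean $r+\gamma z_k$. Linearity gives the first claim of Proposition 1. Taking means in (1) then gives Proposition 2.

For the contraction, let $f_k$ be the difference of the CDFs of $p$ and $p'$ at $z_k$. Then
$$p-p'=\sum_{k<K}f_k(\delta_{z_k}-\delta_{z_{k+1}}),\qquad W_1(p,p')=\sum_{k<K}|f_k|(z_{k+1}-z_k).$$
The distributions $B_r\delta_{z_k}$ and $B_r\delta_{z_{k+1}}$ are stochastically ordered. Their distance is therefore the difference of their means, $\gamma(z_{k+1}-z_k)$. The triangle inequality finishes the proof. ∎

### Proposition 3

**Lemma 1.** *If $u$ is absolutely continuous and $\dot u_s=D(v_s-u_s)$ with $\|v_s\|\le\gamma\|u_s\|$, then $\|u_s\|\le e^{-\kappa(s-s')}\|u_{s'}\|$ for $s\ge s'$.*

*Proof.* For almost every $s$, as $h\downarrow0$,
$$\|u_{s+h}\|\le\max_i(1-hd_i+h\gamma d_i)\|u_s\|+o(h)=(1-h\kappa)\|u_s\|+o(h).$$
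Integrate this bound on the derivative of $\|u_s\|$. ∎

**The flow.** Equation (2) is linear and preserves nonnegativity and unit masses, so $\mathcal Z$ is forward invariant. Let $\Psi_T(\pi,\eta)$ be the value at $0$ of the solution started from $\eta$ at $-T$. By Proposition 1, Lemma 1 applies to the difference of two solutions. Letting the starting time tend to $-\infty$ gives a unique $\mathcal Z$-valued solution on $(-\infty,0]$, and
$$\|\Psi_T(\pi,\eta)-\Phi(\pi)\|\le\ell e^{-\kappa T}.\tag{4}$$

Suppose $(\pi^k,\eta^k)\to(\pi,\eta)$. The corresponding solutions on $[-T,0]$ are uniformly Lipschitz. Since $\mathcal T^\pi\eta$ is bilinear, every uniform subsequential limit solves the integral equation for $(\pi,\eta)$. Hence $\Psi_T$ is continuous. By (4), $\Phi$ is continuous, and so $\mathcal L$ is compact.

Variation of constants gives
$$\eta_s(i)=\int_0^\infty d_ie^{-d_iw}\,(\mathcal T^{\pi_{s-w}}\eta_{s-w})(i)\,dw.$$
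Iterating $k$ times yields $\Phi(\pi)(i)=\mathbb E[B_{r_0}\cdots B_{r_{k-1}}\eta_{\tau_k}(i_k)]$ under the backward policy, where $\tau_k$ is its clock after $k$ steps. Replacing $\eta_{\tau_k}(i_k)$ by a fixed $p$ changes this by at most $\gamma^k\ell$. This proves (a).

**The diffusion.** The drift in (3) is Lipschitz and the noise is additive. By Gronwall's inequality, on a bounded interval the solution is a Lipschitz function of its initial value and the path of $W$. For integers $m\ge0$ this gives
$$\mathbb E\sup_{s\in[-m-1,-m]}\|Y_s^{m+1,0}\|\le Ce^{\rho m/2}.$$
Since $H$ is a $\gamma$-contraction, Lemma 1 gives, for $s\ge-m$,
$$\|Y^{m+1,0}_s-Y_s^{m,0}\|\le e^{-\kappa(s+m)}\|Y^{m+1,0}_{-m}\|.$$
As $\rho/2<\kappa$, these bounds have summable expectations. Thus $Y^{m,0}$ converges almost surely, locally uniformly, to a solution $Y$. Summing the bounds and applying Lemma 1 again,
$$\mathbb E\|Y_{-T}\|\le Ce^{\rho T/2},\qquad \|Y_s^{T,y}-Y_s\|\le e^{-\kappa(s+T)}\big(\|y\|+\|Y_{-T}\|\big).\tag{5}$$

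For distinct $a,b\in\mathcal A^*(x)$, (A3) implies that the quadratic variation of $Y(x,a)-Y(x,b)$ has strictly positive density. By the occupation times result, the two coordinates differ at almost every time. The same holds for $Y^{T,y}$. Hence their greedy paths are well defined. By dominated convergence, the map from an error path to its greedy path is continuous at any path that has no ties at almost every time.

**The support.** Since $\Phi$ is continuous, it suffices to show that $\pi^Y$ has full support in $\mathcal U$.

On each short interval, a path in $\mathcal U$ can be replaced by time-sharing among deterministic optimal policies with the same integral. So for every nonempty open set in $\mathcal U$, there are $T$, $\varepsilon>0$ and a piecewise constant deterministic path $\hat\pi$ with the following property. Every path agreeing with $\hat\pi$ on $[-T,0]$, outside a set of measure $\varepsilon$, belongs to that open set.

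Condition on $Y_{-T}=y$ and choose $J>\|y\|/\gamma$. We construct a continuous path $f$ on $[-T,0]$ starting from $y$. Coordinates with $\sigma_i>0$ stay in $[-J,J]$. Outside a set of times of measure $\varepsilon$, they equal $J$ when $\hat\pi$ selects their action and $-J$ otherwise. Coordinates with $\sigma_i=0$ solve $\dot f(i)=d_i(Hf-f)(i)$.

While $\|f\|\le J$, we have $\|Hf\|\le\gamma J$. The noiseless coordinates therefore remain in $[-\gamma J,\gamma J]$ throughout. By (A3), outside the exceptional times the action selected by $\hat\pi$ beats every other optimal action by at least $(1-\gamma)J$.

The path $f$ solves (3) with the continuous forcing $f_s-y-\int_{-T}^sD(Hf-f)$, which vanishes in the noiseless coordinates. The increments of $W$ after $-T$ are independent of $Y_{-T}$, and have positive probability of lying in any uniform neighbourhood of this forcing. With positive probability, then, $\sup_{s\in[-T,0]}\|Y_s-f_s\|<(1-\gamma)J/2$. On this event $\pi^Y$ belongs to the given open set. ∎

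### Estimates over a window

Fix $T>0$. For large $t$, put $s_k=-\sum_{l=k}^{t-1}\alpha_l$, and let $n=n(t,T)$ be the largest $k$ with $s_k\le-T$. We call $[n,t]$ the *window*. Since $\log(\alpha_k/\alpha_{k+1})=(\rho+o(1))\alpha_k$,
$$\max_{n\le k\le t}|\alpha_k/\alpha_t-e^{-\rho s_k}|\to0.\tag{6}$$
In particular, $\alpha_t\le\alpha_k\le C\alpha_t$ in the window, $t-n\le C/\alpha_t$, and $s_n=-T+O(\alpha_t)$. Constants $C$ may depend on $T$, the model and the schedule. They do not depend on $t$ or on the *configuration* $(i_n,\eta_n,g_n)$ at the start of the window.

Call a sequence $e_t$ *negligible* if, for every $\varepsilon>0$, the probabilities $\Pr(|e_t|>\varepsilon\mid\mathcal F_n)$ have a deterministic summable bound, uniform over configurations. Such a sequence tends to zero almost surely along a run. It also tends to zero in probability along any sequence of starting configurations.

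If a martingale starts at zero at time $n$ and has increments bounded by $C\alpha_k$, its maximum norm over the window is negligible by Azuma's maximal inequality. By Doob's inequality, this maximum has second moment at most $C\alpha_t$.

**Lemma 2 (Averaging the samples).** *Let $u_k$ be bounded and $\mathcal F_k$-measurable. For each $i$ and $n\le m\le t$,*
$$\Big|\sum_{k=n}^{m-1}\alpha_k(\mathbf 1\{i_k=i\}-d_i)u_k-N_m\Big|\le C\alpha_t\Big(\max_{n\le k\le t}|u_k|+\sum_{k=n}^{t-1}|u_{k+1}-u_k|\Big),$$
*where $N$ is a martingale with $N_n=0$ and increments bounded by $C\alpha_k|u_k|$.*

*Proof.* Let $\Lambda$ be the transition matrix of $(i_k)$. By irreducibility there is a function $\chi$ with $\chi-\Lambda\chi=\mathbf 1_i-d_i$. Write
$$\mathbf 1\{i_k=i\}-d_i=[\chi(i_{k+1})-\Lambda\chi(i_k)]+[\chi(i_k)-\chi(i_{k+1})].$$
The first bracket gives $N$. Sum the second by parts, using that $\alpha_k$ decreases. ∎

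Fix $\delta>0$ smaller than half of every positive gap $V^*(x)-Q^*(x,a)$, and smaller than a quarter of every positive $\sigma_i$. Put $\bar\Delta_t=\max_{n\le k\le t}\|\Delta_k\|$. Note that $\|\Delta_k\|\le\ell$ and $\|\Delta_{k+1}-\Delta_k\|\le\ell\alpha_k$.

**Lemma 3 (The expected learner).**

*(a) $\Delta_t\to0$ almost surely.*

*(b) There are $C_0$ and $t_1$, independent of $T$, such that for $t\ge b\ge t_1$,*
$$\mathbb E[\|\Delta_t\|\mid\mathcal F_b]\le C_0\Big(\sqrt{\alpha_t}+e^{-\kappa\sum_{k=b}^{t-1}\alpha_k}\Big).$$

*(c) Start the windows from configurations with $\Delta_n/\sqrt{\alpha_t}\to y$. Then the linear interpolation of the points $(s_k,\Delta_k/\sqrt{\alpha_t})$ converges in law to $Y^{T,y}$, in the uniform topology on $[-T,0]$.*

*Proof.* Let $F(u)=\mathcal T^*(Q^*+u)-Q^*-u$, which is $2$-Lipschitz and vanishes at $0$. Let $\xi_k=r_k+\gamma V^*(x_k')-Q^*(i_k)$. By Proposition 2,
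$$\Delta_{k+1}(i)-\Delta_k(i)=\alpha_k\mathbf 1\{i_k=i\}\big(F(\Delta_k)(i)+\xi_k+\zeta_k\big),$$
where $\xi_k$ and $\zeta_k$ have conditional mean zero and $|\zeta_k|\le2\|\Delta_k\|$. Apply Lemma 2 to $u_k=F(\Delta_k)(i)$, whose total variation over the window is bounded. This gives
$$\Delta_m=\Delta_n+\sum_{k=n}^{m-1}\alpha_kDF(\Delta_k)+M_m+N_m+O(\alpha_t).\tag{7}$$
Here $M_m(i)=\sum_{k=n}^{m-1}\alpha_k\mathbf 1\{i_k=i\}\xi_k$, and $N$ is a martingale with increments bounded by $C\alpha_k\|\Delta_k\|$.

Compare (7), by Gronwall's inequality, with the solution of $\dot u=DF(u)$ started from $\Delta_n$. Lemma 1 applies to that solution, so throughout the window
$$\|\Delta_m\|\le e^{-\kappa(s_m-s_n)}\|\Delta_n\|+e_t,\tag{8}$$
where $e_t$ is negligible and $\mathbb E[e_t^2\mid\mathcal F_n]\le C\alpha_t$.

(a) With $T=1$, (8) gives $\limsup\|\Delta_t\|\le e^{-\kappa}\limsup\|\Delta_t\|$ almost surely. The limit superior is finite, so it is zero.

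(b) Fix $\rho'\in(\rho,2\kappa)$. Starting from $t$, lay consecutive windows with $T=1$ backwards for as long as they remain in $[b,t]$. The uncovered step sizes sum to less than $1$. If $t_1$ is large, (6) bounds the step size at the end of window $j=0,1,\dots$ by $e^{\rho'j}\alpha_t$. Iterating (8) gives
$$\mathbb E[\|\Delta_t\|\mid\mathcal F_b]\le\ell e^{\kappa}e^{-\kappa\sum_{k=b}^{t-1}\alpha_k}+C\sqrt{\alpha_t}\sum_{j\ge0}e^{-(\kappa-\rho'/2)j}.$$

(c) By (8), $\mathbb E\bar\Delta_t^2=O(\alpha_t)$. Doob's inequality then gives $\mathbb E\max_m\|N_m\|^2=O(\alpha_t^2)$. With probability tending to one, $\bar\Delta_t\le\delta$. On this event all greedy actions are optimal, so $F(\Delta_k)=H\Delta_k-\Delta_k$.

The martingale $M/\sqrt{\alpha_t}$ has jumps of size $O(\sqrt{\alpha_t})$. Its predictable covariation is diagonal, with entries
$$\sigma_i^2\sum_{k=n}^{m-1}\alpha_k\frac{\alpha_k}{\alpha_t}\mathbf 1\{i_k=i\}.$$
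By (6) and Lemma 2 with $u_k=\alpha_k/\alpha_t$, these converge in probability to $\sigma_i^2d_i\int_{-T}^se^{-\rho w}dw$ when $s_m\to s$. So $M/\sqrt{\alpha_t}$ converges in law to $W-W_{-T}$. Divide (7) by $\sqrt{\alpha_t}$ and use the positive homogeneity of $H$. The claim follows from the continuity of the solution of (3) in its initial value and forcing. ∎

The distributional update needs an additional argument. Its drift is discontinuous in $Q_k$, so Lemma 2 is useful only if the greedy policy changes on a small fraction of steps.

**Lemma 4 (The distributional learner).** *Let $\pi^t_s=g_k$ for $s\in[s_k,s_{k+1})$. For every $L\ge\ell$ there is a negligible $e_t$ such that, on the event $\bar\Delta_t\le\delta$, the path $\pi^t$ takes values in $\mathcal P^*$ throughout the window and*
$$\|\eta_t-\Psi_T(\pi^t,\eta_n)\|\le C(L\bar\Delta_t+1/L)+e_t.$$
*The constant $C$ does not depend on $L$.*

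*Proof.* Optimality of the greedy actions follows from the choice of $\delta$. Let $S$ count the indices $k\in[n,t)$ with $g_{k+1}\ne g_k$. Below, $e_t$ denotes negligible terms that may change between lines. We first show that
$$\alpha_tS\le C(L\bar\Delta_t+1/L)+e_t.\tag{9}$$

Fix distinct $a,b\in\mathcal A^*(x)$. By (A3) we may label them so that $j=(x,a)$ has $\sigma_j>0$. Put $G_k=Q_k(x,a)-Q_k(x,b)$ and $h=L\alpha_n$. Then $|G_k|\le2\|\Delta_k\|$ and $|G_{k+1}-G_k|\le\ell\alpha_k\le h$. A switch between $a$ and $b$ requires $G_kG_{k+1}\le0$, and hence $|G_k|\le h$.

Let $\psi(w)=\min\{1,(2-|w|/h)_+\}$, so that $\psi(G_k)=1$ at every such switch. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=h^{-1}\mathbf 1_{[-3h,3h]}$. This function is convex and nonnegative, with $|\varphi'|\le3$. Whenever $\psi(G_k)>0$, both $G_k$ and $G_{k+1}$ lie in $[-3h,3h]$. Therefore
$$\varphi(G_{k+1})-\varphi(G_k)\ge\varphi'(G_k)(G_{k+1}-G_k)+\frac{\psi(G_k)}{2h}(G_{k+1}-G_k)^2.$$

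The temporal difference error differs from $\xi_k$ by at most $2\|\Delta_k\|$. Its conditional mean thus has absolute value at most $2\|\Delta_k\|$. If $i_k=j$ and $\|\Delta_k\|\le\delta$, its conditional second moment is at least $\sigma_j^2/4$. So, when $\|\Delta_k\|\le\delta$,
$$\mathbb E[\varphi(G_{k+1})-\varphi(G_k)\mid\mathcal F_k]\ge-6\alpha_k\|\Delta_k\|+\frac{\alpha_k}{CL}\mathbf 1\{i_k=j\}\psi(G_k).$$
Sum over the window. We have $\varphi(G_t)-\varphi(G_n)\le6\bar\Delta_t$, and the martingale part of $\varphi(G_k)$ has increments bounded by $6\ell\alpha_k$. It follows that
$$\sum_k\alpha_k\mathbf 1\{i_k=j\}\psi(G_k)\le CL\bar\Delta_t+e_t.$$

The quantity $\psi(G_k)$ changes by at most $\ell/L$ on each of at most $C/\alpha_t$ steps. Lemma 2 therefore gives
$$d_j\sum_k\alpha_k\psi(G_k)\le C(L\bar\Delta_t+1/L)+e_t.$$
Summing over the finitely many pairs of tied actions proves (9).

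Finally, the conditional mean of $\eta_{k+1}(i)-\eta_k(i)$ is $\alpha_k\mathbf 1\{i_k=i\}u_k$, where $u_k=(\mathcal T^{g_k}\eta_k-\eta_k)(i)$. The total variation of $u_k$ over the window is at most $C(1+S)$. Applying Lemma 2 to each coordinate,
$$\eta_m=\eta_n+\sum_{k=n}^{m-1}\alpha_kD(\mathcal T^{g_k}\eta_k-\eta_k)+O(\alpha_tS+e_t),$$
uniformly in $m$. Gronwall's inequality and (9) complete the proof. ∎

**Lemma 5 (Forgetting the past).** *Let $t_1\le b_t\le t$ satisfy $\exp(-\kappa\sum_{k=b_t}^{t-1}\alpha_k)=o(\sqrt{\alpha_t})$. For every bounded continuous $f$,*
$$\mathbb E\big[f(\Delta_t/\sqrt{\alpha_t},\eta_t)\mid\mathcal F_{b_t}\big]\longrightarrow\mu:=\mathbb Ef(Y_0,\eta_\infty),$$
*uniformly over the configuration at time $b_t$.*

*Proof.* Let $\pi^{T,y}$ be the greedy path of $Y^{T,y}$. For $\lambda>0$, define
$$f_T(y,\eta)=\mathbb Ef\big(Y_0^{T,y},\Psi_T(\pi^{T,y},\eta)\big),\qquad \varepsilon(T,\lambda)=\sup_{\|y\|\le\lambda e^{\rho T/2},\ \eta\in\mathcal Z}|f_T(y,\eta)-\mu|.$$

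*Step 1: $\varepsilon(T,\lambda)\to0$ as $T\to\infty$.* Take any sequence of triples $(T,y,\eta)$ allowed in the supremum, with $T\to\infty$. By (5) and $\rho<2\kappa$, we have $Y^{T,y}\to Y$ locally uniformly in probability. Extend $\pi^{T,y}$ before $-T$ by a fixed optimal policy. Since $Y$ has no ties at almost every time, $\pi^{T,y}\to\pi^Y$ in probability. By (4) and the continuity of $\Phi$, we get $\Psi_T(\pi^{T,y},\eta)\to\eta_\infty$ in probability. Hence $f_T(y,\eta)\to\mu$.

*Step 2: one window.* Fix $T$ and start the windows from configurations with $(\Delta_n/\sqrt{\alpha_t},\eta_n)\to(y,\eta)$. By Lemma 3(c), the interpolated errors converge in law to $Y^{T,y}$, and $\bar\Delta_t\to0$ in probability.

On the event $\bar\Delta_t\le\delta$, the policy $\pi^t_s$ is greedy for the interpolated error, unless two optimal coordinates at some state are within $C\sqrt{\alpha_t}$ of each other. The limit has no ties at almost every time, so these exceptional times have measure tending to zero in probability. Thus $\pi^t$ converges to $\pi^{T,y}$, jointly with the errors.

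Apply Lemma 4, letting $t\to\infty$ and then $L\to\infty$. By continuity of $\Psi_T$, the expectation of $f(\Delta_t/\sqrt{\alpha_t},\eta_t)$ tends to $f_T(y,\eta)$. Passing to convergent subsequences now shows that
$$\limsup_t\ \sup\big|\mathbb E[f(\Delta_t/\sqrt{\alpha_t},\eta_t)\mid\mathcal F_n]-\mu\big|\le\varepsilon(T,\lambda),$$
where the supremum is over configurations with $\|\Delta_n\|\le\lambda e^{\rho T/2}\sqrt{\alpha_t}$.

*Step 3: reaching the window.* For large $t$ we have $n\ge b_t$. Lemma 3(b), (6) and the hypothesis on $b_t$ give
$$\mathbb E[\|\Delta_n\|\mid\mathcal F_{b_t}]\le(C_0e^{\rho T/2}+o(1))\sqrt{\alpha_t}.$$
By Markov's inequality, the restriction in Step 2 fails with conditional probability at most $C_0/\lambda+o(1)$. The limit superior of the error in the lemma is therefore at most $\varepsilon(T,\lambda)+2C_0\sup|f|/\lambda$. Let $T\to\infty$ and then $\lambda\to\infty$. ∎

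### Proposition 4

Any constant $b_t=b\ge t_1$ satisfies the hypothesis of Lemma 5. For $\omega<1$, the exponential decays faster than every power of $t$. For $\omega=1$, it is $O(t^{-\kappa c})$, and $\kappa c>1/2$. Taking expectations in Lemma 5 gives the result. ∎

### Proposition 5 and Corollary 1

By Lemma 3(a), $\bar\Delta_t\to0$ almost surely for every $T$. Lemma 4 and (4) give, almost surely for all integers $T\ge1$ and $L\ge\ell$,
$$\limsup_t\operatorname{dist}(\eta_t,\mathcal L)\le\ell e^{-\kappa T}+C/L.$$
Let $L\to\infty$ and then $T\to\infty$. Since $\mathcal L$ is closed, it contains every limit point.

Conversely, let $O$ be an open set meeting $\mathcal L$. By Proposition 3(b), $p=\Pr(\eta_\infty\in O)>0$. Let $E$ be the event that $\eta_t\in O$ infinitely often. For every $b\ge t_1$, the reverse Fatou lemma, Lemma 5 and the portmanteau theorem give
$$\Pr(E\mid\mathcal F_b)\ge\limsup_t\Pr(\eta_t\in O\mid\mathcal F_b)\ge p.$$
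As $b\to\infty$, the left side tends almost surely to $\mathbf 1_E$. Hence $\Pr(E)=1$. Applying this to a countable base of open sets proves Proposition 5.

For the corollary, suppose that all deterministic policies in $\mathcal P^*$ share the return function $\eta^\circ$. Their convex hull is $\mathcal P^*$, so $\mathcal T^\pi\eta^\circ=\eta^\circ$ for every $\pi\in\mathcal P^*$. The constant path $\eta^\circ$ then solves (2) for every policy path, and $\mathcal L=\{\eta^\circ\}$.

Otherwise $\mathcal L$ has at least two points, and almost no run converges. If $\eta_t\to\eta'$ in probability, Lemma 5 gives $\mathbb E[f(\eta')\mid\mathcal F_b]=\mathbb Ef(\eta_\infty)$ for all $b\ge t_1$ and all continuous $f$. Letting $b\to\infty$ shows that $\eta'$ is almost surely constant and has the law of $\eta_\infty$. This contradicts Proposition 3(b). ∎

### Proposition 6

Choose $\theta\in(\omega,1)$ and put $b_t=t-\lceil t^\theta\rceil$. The step sizes between $b_t$ and $t$ sum to at least a constant times $t^{\theta-\omega}$, so Lemma 5 applies. Discard the finitely many $t$ with $b_t<t_1$.

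For continuous $f$ on $\mathcal Z$, let $X_t=f(\eta_t)-\mathbb E[f(\eta_t)\mid\mathcal F_{b_t}]$. These variables are bounded, and $\mathbb EX_sX_t=0$ whenever $s\le b_t$. Hence
$$\mathbb E\Big(\frac1N\sum_{t<N}X_t\Big)^2\le CN^{\theta-1}.$$
By Chebyshev's inequality and Borel–Cantelli, the averages tend to zero almost surely along $N_k=\lceil k^{2/(1-\theta)}\rceil$. Boundedness and $N_{k+1}/N_k\to1$ extend this to all $N$.

Lemma 5 now gives $\frac1N\sum_{t<N}f(\eta_t)\to\mathbb Ef(\eta_\infty)$ almost surely. A countable dense set of functions $f$ yields weak convergence of the empirical law. Coordinate functions give convergence of the average. Its policy interpretation follows from Proposition 3(a) by conditioning on $Y$. ∎

### Proposition 7

(a) The frequencies are $1/3$ at $u$ and $e$, and $1/6$ for each action at $v$. In (3), both $Y(e)$ and $Y(v,\text{safe})$ vanish. The coordinate $Y(v,\text{risky})$ is a centred stationary Ornstein–Uhlenbeck process with rate $1/6$. Up to a positive constant, it therefore has the law of $e^{-s/6}\beta(e^{s/3})$ for a standard Brownian motion $\beta$.

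In (2), the entries at $e$ and $v$ are constant and equal their true return distributions. Variation of constants at $u$ gives the stated mixture, with
$$U=\int_{-\infty}^0\tfrac13e^{s/3}\,\mathbf 1\{\beta(e^{s/3})>0\}\,ds=\int_0^1\mathbf 1\{\beta(w)>0\}\,dw.$$
Lévy's arcsine law states that this variable has the claimed density (Revuz and Yor 1999, Ch. VI).

(b) The entries at $e$ and $(v,\text{safe})$ remain $\delta_0$. Let $I_k$ indicate an update of the risky action, and put $A_t=\prod_{k<t}(1-\alpha_kI_k)$. The law of large numbers and summation by parts give $A_t=t^{-c/6+o(1)}$ almost surely. Also,
$$Q_t(v,\text{risky})=A_t\sum_{k<t}\frac{\alpha_kI_k}{A_{k+1}}\,r_k.$$
Given $(I_k)$, this is a series of independent symmetric signs with infinitely many nonzero coefficients. They are square summable when $c<3$. Such a series converges almost surely and its sum has no atoms. The greedy action at $v$ is therefore eventually constant.

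The risky entry converges because it averages independent identically distributed targets with step sizes satisfying $\sum\alpha_kI_k=\infty$ and $\sum\alpha_k^2<\infty$. The entry at $u$ then averages a convergent sequence of targets, and converges too. ∎

### Proposition 8

The two coordinates of $HY$ are equal. Hence $G=Y(\text{risky})-Y(\text{safe})$ is a centred stationary Ornstein–Uhlenbeck process with rate $1/2$. The backward policy takes the risky action at step $k\ge1$ exactly when $G_{\tau_k}>0$, which has probability $1/2$.

Clock decrements are exponential with rate $1/2$. Given the clock, consecutive values of $G$ have correlation $e^{-(\tau_k-\tau_{k+1})/2}$, and this correlation is uniform on $(0,1)$. Centred jointly Gaussian variables with correlation $w$ share a sign with probability $\frac12+\frac1\pi\arcsin w$. Consecutive actions therefore agree with probability
$$\frac12+\frac1\pi\int_0^1\arcsin w\,dw=1-\frac1\pi.$$
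In particular, actions $a_1$ and $a_2$ are dependent.

They are also dependent under the backward policy of the path that is risky on $[-1,0]$ and safe before. Indeed, the events that $a_1$ and $a_2$ are risky are nested, and each has probability strictly between $0$ and $1$. Neither of these two policies depends on the grid. Under any Markov policy, by contrast, $a_1$ and $a_2$ are independent, because there is only one state.

The return $\sum_k4^{-k}r_k$ determines the rewards: two sequences that first differ at step $k$ have returns at least $4^{-k}/3$ apart. The rewards in turn determine the actions. So neither policy above has the exact return law of a Markov policy. For a fixed initial action, the Markov return laws are a continuous image of $[0,1]^{\mathbb N}$ and form a compact set in $W_1$. Both laws thus lie at some distance at least $\varepsilon>0$ from this set.

On a grid of mesh $h$, each projection moves mass by at most $h$. The categorical and exact return laws of any policy consequently differ by at most $h/(1-\gamma)$. The separation persists whenever $2h/(1-\gamma)<\varepsilon$, and Proposition 3(a) completes the proof. ∎
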